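# A Staircase Law for the Optimal Utilization of Stream Processing Pipelines that Buffer Only at the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stream processing systems that use system-wide checkpointing keep messages only at the source and replay them after a failure. The resulting utilization is known to decay exponentially with the depth of the topology. We ask whether the source should replay *before* anything has failed, and how many times. We consider a chain of $n$ deterministic stateful operators with a fixed message delay, no intermediate queues or logs, and Poisson failures of total rate $\lambda$ spread evenly over the operators. For end-to-end delay $D$, we prove that no protocol has utilization above $\max\{1/(1+\lambda D/2),\,1/2\}$. With fixed checkpoint cost, restore cost and message delay, this bound is asymptotically attained when $n\to\infty$ and $\lambda D$ stays bounded. Deeper pipelines follow a staircase: for each $m\ge2$, the optimal utilization tends to exactly $1/m$ when $n^{-1/(m-1)}\ll\lambda\ll n^{-1/m}$. It is attained by sending everything $m$ times, and the best checkpoint interval of that protocol depends on depth and restore cost. For fixed $\lambda$ the optimal utilization decays as $1/\ln n$, with an explicit constant that does not involve the checkpoint cost.

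## 1 Introduction

Stateful stream processing systems such as Apache Flink tolerate failures by passing checkpoint tokens through the topology and restarting from the last completed checkpoint [3]. Only the sources need to retain messages, which makes the approach attractive for high volume streams. Its price was quantified by Jayasekara, Harwood and Karunasekera [1]. For checkpoint interval $T$, checkpoint cost $c$, recovery cost $R$, failure rate $\lambda$ and $n$ operators separated by message delay $\delta$, they obtain the *utilization*

$$
U_0(T)\,e^{-\lambda D},\qquad\text{where}\quad U_0(T)=\frac{\lambda (T-c)e^{-\lambda R}}{e^{\lambda T}-1},\quad D=(n-1)\delta. \tag{1}
$$

The best interval therefore depends only on $c$ and $\lambda$, and no interval prevents an exponential collapse with depth.

In this paper we treat the order in which the source sends its records as a further thing to optimize. A record lost at a deep operator takes a long time to replace. A source that habitually sends every record twice gives up half of its time, but has the replacement already on its way. When is this worthwhile, and can an adaptive schedule do better?

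We answer these questions for a chain of deterministic operators with no intermediate queues or logs, each failing at rate $\lambda/n$. Let $U^*$ be the best utilization over all protocols, including those that see every failure instantly, and put

$$
\theta=\lambda D/2,\qquad p=1-e^{-\lambda R}.
$$

We show that $U^*\le\max\{1/(1+\theta),1/2\}$ for all parameter values. With $c,R,\delta$ fixed and $n\to\infty$, there are three regimes (Theorem 5).

- While $\theta$ is bounded, this bound is asymptotically attained. Replaying only after failures is asymptotically optimal for $\theta\le1$, and sending everything twice is asymptotically optimal for $\theta\ge1$.
- If $m\ge2$, $n\lambda^{m-1}\to\infty$ and $n\lambda^m\to0$, then $U^*\to1/m$. If moreover $n\lambda^{m-1}/\ln n\to\infty$, the gap $1/m-U^*$ has exact order $\lambda n^{1/m}$.
- For fixed $\lambda$, we have $U^*\sim\ln(1/p)/\ln n$.

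We do not determine the shape of the transitions between the steps $1/m$ and $1/(m+1)$ for $m\ge2$.

Section 2 discusses related work and Section 3 sets up the model. Section 4 derives the utilization of three protocols, and Section 5 proves the matching bounds for all protocols. Section 6 compares the results with Eq. (1), and Section 7 concludes.

## 2 Related Work

Young [4] and Daly [5] derived the classical checkpoint intervals for a bounded workload. Jayasekara et al. [1] introduced the utilization model with depth and message delay that we build on, and extended it to multi-level checkpointing [2]. Chiron [6] and Khaos [7] tune the interval of a streaming job against quality of service targets. These works optimize the parameters of a recovery procedure that is triggered by failures. They do not bound what other replay schedules can achieve.

Other systems change the recovery procedure. IBM Streams propagates a reset through the topology with markers [8], an idea we use in Section 4.1. Falkirk Wheel [9] and Clonos [10] can confine a rollback by logging messages inside the topology. Such logs are what system-wide checkpointing is designed to avoid, and our upper bounds do not apply to systems that have them.

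The closest earlier work concerns go-back-$N$ retransmission, where a receiver without a buffer accepts packets only in order. Sastry [11] repeated retransmissions, Birrell [12] proposed pre-emptive retransmission, and Bruneel and Moeneclaey [13] optimized the number of copies within a family of such strategies. Lee [14] treated bursty errors, and Yao et al. [15] studied repeated bursts for delay-sensitive streaming. The idea of sending copies in advance comes from this literature, and Eq. (3) is the analogue of its throughput formulas.

Our main contribution is the converse. The optimization in [13] is over strategies that send consecutive copies of a packet, whereas our bounds cover every adaptive interleaving of copies. A pipeline also differs from a link: a failure destroys state, and rewinding and checkpointing take time. These costs determine the checkpoint interval and the gap below each step.

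## 3 Fundamental Replay Model

### 3.1 Operators, failures and protocols

Operators $1,\dots,n$ form a chain, with $n\ge2$ and $c,R,\delta,\lambda>0$. Operator 1 is the source and reads an unbounded durable log. Records are indexed by $y\in[0,\infty)$ in units of processing time. Operators are deterministic, so we may say that an operator is in *state* $y$ when it has processed exactly the records $[0,y)$. At any time an operator is idle or does one of the following.

- It *processes* records at unit speed and emits the results. Record $y$ can be processed only in state $y$.
- It *writes* a checkpoint of its state, which takes time $c$.
- It *restores* one of its checkpoints, which takes time $R$.

An emitted record reaches the next operator after time $\delta$ and is dropped unless it is processed on arrival. This is our formal reading of buffering only at the source. Checkpoints are never lost. Initially every operator holds checkpoint $0$ and has no state.

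Operators fail independently, each according to a Poisson process of rate $\lambda/n$. A failure erases the operator's state and aborts its current activity, so it must complete a restore before it processes again.

A *protocol* chooses all activities as a measurable function of the failures so far and of an independent random seed. Activities occupy half-open time intervals and change finitely often in bounded time. Let $Z(H)$ be the largest checkpoint held by all operators at time $H$. The utilization of the protocol is

$$
U=\limsup_{H\to\infty}\mathbb E[Z(H)]/H,
$$

and $U^*$ is the supremum over protocols. The system-wide rollback of [1] is one such protocol.

### 3.2 Stream time and the frontier

Let $d_i=(i-1)\delta$. An event at operator $i$ at real time $t+d_i$ has *stream time* $t$. In stream time the failures $(t,i)$ again form a Poisson process of total rate $\lambda$. Failures at negative stream times can be regarded as part of the seed. The property that drives our bounds is the following.

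> **(C)** A failure $(t,i)$ cannot influence the source before time $t+d_i$.

Write $a(t)$ for the record that the source emits at time $t$, if there is one, and call this emission a *copy* of the record. The copy is *lost* if some operator fails at a stream time in $(t-R,t]$, and otherwise it *survives*. The sink cannot process a lost copy, because the failed operator has no state when the copy is due to reach it.

We compare the sink with an ideal sink that never forgets. Split the times of surviving copies into half-open intervals on which $a$ increases at unit speed. The *frontier* $Y$ is the continuous function with $Y(0)=0$ defined as follows. On such an interval starting at $s$ with $a(s)\le Y(s)$, we set $Y(t)=\max\{Y(s),a(t)\}$. Everywhere else $Y$ is constant. By induction over these intervals, the real sink is never in a state beyond $Y(t)$ at stream time $t$. Hence $Z(H)\le Y(H)$.

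Call a time $t$ *due* if $a(t)=Y(t)$, and *useful* if in addition its copy survives. Each record has at most one useful copy, and $Y(t)$ is the measure of the useful times in $[0,t)$. The definition also gives the following.

> **(F)** If $Y(s)\le y<Y(t)$, then record $y$ has a surviving copy in $[s,t)$.

We write $|\cdot|$ for Lebesgue measure. In asymptotic statements $n\to\infty$, the rate $\lambda$ may depend on $n$, and $c,R,\delta,m$ are fixed.

## 4 Utilization of Replay Protocols

All schedules in this section are described in stream time. Each operator thus follows an instruction when a token sent by the source would reach it. An instruction to restore aborts the current activity, and an operator that lacks the required checkpoint or input idles.

### 4.1 Without repetition

The first protocol works in *rounds*. In a round every operator restores a common checkpoint, and then alternately processes for time $T-c$ and writes a checkpoint. If the first failure of the round in stream time is $(t,i)$, the next round starts at $t+d_i$. It starts from the last checkpoint that the round completed by stream time $t$, or from the same checkpoint if there was none.

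The source may not yet know which failure is first in stream time, but it can still realize this schedule. At each moment it computes the schedule that would result if the failures seen so far were the only ones, and starts a round whenever that schedule starts one.

To see that this works, consider a true round with start $s$ and first failure at $t$. At every real time in $[s,t)$, the known failures include the first failure of every earlier round, and none of them has stream time in $[s,t)$. So the source starts this round at $s$ and starts no other before $t$. Any spurious rounds in $[t,t+d_i)$ are harmless, since checkpoints are never lost.

The true rounds are independent and identically distributed. Their mean length is $1/\lambda+D/2$, and their mean progress is $(T-c)\sum_{k\ge1}e^{-\lambda(R+kT)}$. The renewal-reward theorem gives

$$
U_1(T)=\frac{U_0(T)}{1+\theta}. \tag{2}
$$

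The best interval is still that of [1], but the factor $e^{-2\theta}$ in Eq. (1) has become $1/(1+\theta)$.

### 4.2 Including repetition

Suppose that the source sends successive *batches* of duration $\Gamma$, each meant to advance the common checkpoint by $X$. Suppose that a batch is *spoiled* with probability $\beta$, as determined by the failures within it, and that a batch which is not spoiled achieves its advance provided all operators hold its starting checkpoint.

At time $D$ after the end of the first spoiled batch, the source knows that it was the first, and it starts again from that batch. Such a cycle has mean length $\Gamma/\beta+D$ and mean progress $X(1-\beta)/\beta$. The utilization is therefore at least

$$
\frac{(1-\beta)X}{\Gamma+\beta D}. \tag{3}
$$

In *$m$-fold replay*, for $m\ge2$, a batch consists of $m$ identical slots of length $\ell=R+T$. In each slot the operators restore the batch's starting checkpoint, process the next $T-c$ records and write a checkpoint. One slot without a failure is enough, so we call the batch spoiled when all $m$ slots contain a failure. Eq. (3) becomes

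$$
U_m(T)=\frac{(1-\beta)(T-c)}{m(R+T)+\beta D},\qquad \beta=\left(1-e^{-\lambda(R+T)}\right)^m. \tag{4}
$$

### 4.3 Optimization of utilization

Let $x=\lambda n^{1/m}$ and suppose that $x\to0$. Taking $\ell=1/x$ gives $\beta\le1/n$, and so $U_m\to1/m$.

Suppose also that $n\lambda^{m-1}\to\infty$, which implies $1/n=o(x)$. Put $\ell=b/x$. Uniformly for $b$ in compact subsets of $(0,\infty)$ we have $\beta\sim b^m/n$ and

$$
\frac1{mU_m}=\frac{1+\beta D/(m\ell)}{(1-\beta)\bigl(1-(c+R)/\ell\bigr)}
=1+x\left(\frac{c+R}{b}+\frac{\delta b^{m-1}}{m}\right)+o(x). \tag{5}
$$

The optimal $b$ stays in such a compact set. Indeed, by the middle expression, each of $(c+R)/\ell$, $\beta$ and $\beta D/\ell$ is $O(x)$ at the optimum. The first bounds $b$ from below. The second gives $\lambda\ell\to0$, hence $\beta\sim b^m/n$, and then the third bounds $b$ from above.

Minimizing the bracket in Eq. (5) shows that the interval maximizing $U_m$ satisfies

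$$
T_m^*\sim\frac1\lambda\left(\frac{m\,(c+R)}{(m-1)\,D}\right)^{1/m},
\qquad U_m(T^*_m)=\frac1m-\Theta\!\left(\lambda n^{1/m}\right). \tag{6}
$$

Unlike the interval in [1], this one depends on both depth and restore cost. It is also proportional to the mean time to failure, whereas the classical interval grows as its square root.

### 4.4 Including partial progress within a batch

When the number of copies grows, slots can be made long enough to hide their overhead, while each slot needs only a short stretch without failures. Suppose that $\lambda$ is bounded and that

$$
\rho=\frac{\ln n}{\ln(1/p)}\to\infty .
$$

Fix $0<\varepsilon<1/3$. As $\ln(1/p)$ is bounded away from zero, we can fix $w>0$ with $w/R\le\varepsilon\ln(1/p)$ for all $n$. Then fix an integer $K$ such that $\ell=R+Kw+c$ satisfies $Kw/\ell\ge1-\varepsilon$.

A batch carries $Kw$ records in $M=\lceil(1+3\varepsilon)\rho\rceil+3K$ slots of length $\ell$. In each slot, the record at relative position $y$ is scheduled at offset $R+y$. Number the positions $0,w,\dots,Kw$ as $0,\dots,K$. At the start of a slot, operator $i$ holds checkpoints $0,\dots,f_i$, where $f_i$ is set to $0$ at the start of the batch. It follows two rules.

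1. At offset $u=0$, and at every offset $u$ at which one of the operators $1,\dots,i$ fails, it stops and sets $k=\lceil u/w\rceil$. If $k\le f_i$, it restores checkpoint $k$ during the offsets $[kw,kw+R)$ and then processes the records that arrive.
2. If it reaches position $f_i+1\le K$, it writes a checkpoint and does nothing else in this slot. Only its own failure interrupts this write.

Let $f=\min_i f_i<K$. Call the slot *good* if it has no failure at offsets in $[fw,R+(f+1)w]$. Once $f=K$, use the offsets $[0,R+w]$ instead. Given the past, each slot is good with probability $q=e^{-\lambda(R+w)}$.

In a good slot with $f<K$, let $k_i$ be the last value of $k$ that operator $i$ chooses by offset $fw$. Then $k_1\le\dots\le k_n\le f$. By induction on $i$, operator $i$ receives and processes all records from position $k_i$ to position $f+1$. So every operator with $f_i=f$ starts writing checkpoint $f+1$.

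If no operator fails three times during the batch, then $f$ increases at least once in every three good slots, and $3K$ good slots complete the batch. The probability that the batch is not completed is thus

$$
\beta\le\binom{M}{3K}(1-q)^{M-3K}+n\left(\frac{\lambda M\ell}{n}\right)^3 .
$$

By concavity, $1-q\le(1+w/R)p\le p^{1-\varepsilon}$. Also $M=O(\ln n)$ and $(1+3\varepsilon)(1-\varepsilon)\ge1+\varepsilon$. Hence

$$
\beta\le M^{3K}n^{-1-\varepsilon}+O(n^{-2}\ln^3 n)=o(1/n).
$$

Eq. (3) now gives utilization at least $(1-o(1))Kw/(M\ell)$. Since $\varepsilon$ was arbitrary,

$$
U^*\ge(1-o(1))/\rho. \tag{7}
$$

## 5 Utilization of an Arbitrary Protocol

In this section we fix any protocol and bound its frontier.

### 5.1 With one copy or two

Informally, a record costs two units of time if it has a spare copy, and $1+\theta$ units on average if it does not. The difficulty is that spare copies might be sent while the sink is stalled anyway. The proof shows that this saving is always offset by other stalls.

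**Proposition 1.** *For all parameter values, $U^*\le\max\{1/(1+\theta),\,1/2\}$.*

*Proof.* For a copy at time $t$, let $\sigma(t)\in(t,\infty]$ be the time of the next copy of the same record. Where it is finite, $\sigma$ is injective and piecewise a translation, so it preserves measure.

Fix $H$, let $L$ be the set of useful times in $[0,H)$, and put

$$
I=\{t\in L:\sigma(t)<H+D\}.
$$

Since a record has at most one useful copy, $L$ is disjoint from $\sigma(L)$. For a copy at $t<H$ and $0\le d\le D$, define

$$
G(t,d)=\bigl(t,\min\{\sigma(t),t+d\}\bigr),\qquad
W(t,d)=\bigl|G(t,d)\setminus\sigma(L\cap[0,t))\bigr| .
$$

*Step 1: the time spent in stalls.* Suppose that a failure $(t,i)$ occurs at a due time $t<H$. The copy at $t$ is lost, so by (F) the frontier stays at $a(t)$ until $\sigma(t)$. In particular, no time in $G(t,d_i)$ is due.

Failure times are almost surely distinct, so the intervals $G(t,d_i)$ of such failures are disjoint from each other and from $L$. A point of $\sigma(I)$ in $G(t,d_i)$ must come from a useful time before $t$. Hence

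$$
H+D\ \ge\ |L|+|I|+\sum_{\text{failures }(t,i)}\mathbf 1\{t<H,\ t\text{ due}\}\,W(t,d_i).
$$

The Mecke equation [16, Theorem 4.1] states that, for a Poisson process $\Pi$ with intensity measure $\nu$ and measurable $\phi\ge0$,

$$
\mathbb E\sum_{z\in\Pi}\phi(z,\Pi)=\int\mathbb E\,\phi(z,\Pi\cup\{z\})\,\nu(dz).
$$

Our summand vanishes for $i=1$. For $i\ge2$ it depends only on the emissions before $t+d_i$ and the losses before $t$. By (C), adding the failure $(t,i)$ changes neither. Since useful times are due,

$$
H+D\ \ge\ \mathbb E\left[|L|+|I|+\frac\lambda n\sum_{i=1}^n\int_L W(t,d_i)\,dt\right]. \tag{8}
$$

*Step 2: a counting inequality.* We claim that on every sample path

$$
\int_L W(t,d)\,dt\ \ge\ d\,|L\setminus I|. \tag{9}
$$

Let $Q=\{s\in L:\sigma(s)<s+d\}$, a subset of $I$. For $t\in L\setminus Q$,

$$
W(t,d)=d-\bigl|\{s\in I: s<t<\sigma(s)<t+d\}\bigr| .
$$

Integrate over $t$ and exchange the order of integration. A given $s\in I\setminus Q$ is counted for a set of times $t$ of measure at most $d$. A given $s\in Q$ is counted only for $t\in L\cap(s,\sigma(s))$. Therefore

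$$
\int_{L\setminus Q}W(t,d)\,dt\ \ge\ d\,|L\setminus Q|-d\,|I\setminus Q|-\int_Q\bigl|L\cap(s,\sigma(s))\bigr|\,ds .
$$

For $s\in Q$ we have $W(s,d)\ge|L\cap(s,\sigma(s))|$, because $L$ is disjoint from $\sigma(L)$. Adding $\int_Q W(s,d)\,ds$ proves Eq. (9).

Finally, $\frac\lambda n\sum_i d_i=\theta$, so Eqs. (8) and (9) give

$$
H+D\ \ge\ \mathbb E\bigl[\,2|I|+(1+\theta)|L\setminus I|\,\bigr]\ \ge\ \min\{2,1+\theta\}\,\mathbb E[Y(H)].\qquad\blacksquare
$$

### 5.2 Including any number of copies

Fix $0<\Delta\le D$ and call operator $i$ *deep* if $d_i\ge\Delta$. Let $\Lambda$ be the total failure rate of the deep operators, and put $p_\Delta=1-e^{-\Lambda R}$.

Let $\mathcal F_s$ be generated by the seed, all failures of the other operators at all times, and the deep failures up to stream time $s$. The frontier is adapted to this filtration. Let $\tau$ be a stopping time, and work on the event that it is finite. By (C), $\mathcal F_\tau$ determines all activities of the source before $\tau+\Delta$. By the strong Markov property, the deep failures after $\tau$ form a Poisson process of rate $\Lambda$ independent of $\mathcal F_\tau$.

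**Lemma 2.** *Let $j\ge1$. Suppose that $\mathcal F_\tau$ determines a time $u\in[\tau,\tau+\Delta]$ and a bounded set $A$ of records, each with at most $j$ copies in $[\tau,u)$. Given $\mathcal F_\tau$, the probability that every record of $A$ has a surviving copy in $[\tau,u)$ is at most*

$$
\exp\left(-\frac{p_\Delta^{\,j}\,(|A|-R)}{2jR}\right).
$$

*Proof.* We may assume that every record of $A$ has a copy in $[\tau,u)$. Discard the records with a copy in $[\tau,\tau+R)$, which have measure at most $R$. Then repeatedly select a remaining record, and discard all records that have a copy within distance $R$ of one of its copies. Each selection discards measure at most $2jR$, so at least $(|A|-R)/(2jR)$ records are selected.

For a selected record, consider the event that for each of its copies $t$ there is a deep failure in $(t-R,t]$. Increasing events of a Poisson process are positively correlated (the Harris–FKG inequality [16, Theorem 20.4]), so this event has probability at least $p_\Delta^j$. Different selected records involve disjoint sets of times after $\tau$, so their events are independent. If any one of these events occurs, that record has no surviving copy. $\blacksquare$

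**Proposition 3.** *For all $0<\Delta\le D$ and integers $j\ge1$,*

$$
U^*\le\frac1{j+1}+\frac{3jR}{\Delta\,p_\Delta^{\,j}} .
$$

*Proof.* The records with more than $j$ copies in $[s,s+\Delta)$ have measure at most $\Delta/(j+1)$. Among the other records at or beyond $Y(s)$, let $A$ be the initial portion of measure $r$. If $Y(s+\Delta)-Y(s)>\Delta/(j+1)+r$, then by (F) every record of $A$ has a surviving copy in $[s,s+\Delta)$. Integrating the bound of Lemma 2 over $r$ gives

$$
\mathbb E[Y(s+\Delta)-Y(s)]\le\frac{\Delta}{j+1}+R+\frac{2jR}{p_\Delta^{\,j}} .
$$

Now sum over $s=0,\Delta,2\Delta,\dots$. $\blacksquare$

### 5.3 Including the cost of rewinding

We next show that the overhead in Eq. (6) has the best possible order. A source that rewinds often spends its time restoring. A source that rewinds rarely exposes long stretches of records to $m$ failures.

**Proposition 4.** *Let $m\ge2$, $n\lambda^m\to0$ and $n\lambda^{m-1}/\ln n\to\infty$. There is $\kappa>0$, depending only on $m,R,\delta$, such that for large $n$*

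$$
U^*\le\frac1{m+\varepsilon/2},\qquad \varepsilon=\kappa\lambda n^{1/m}.
$$

*Proof.* We choose $\kappa$ at the end of Step 3. Note that $\varepsilon\to0$ and $\varepsilon n\to\infty$. Take $\Delta=D/2$, so that $\Lambda\ge\lambda/2$ and $p_\Delta=\Theta(\lambda)$. Put $J=3m+4$, $B=\Delta/J$ and $\eta=1/(2J)$, and take $n$ large enough that $\varepsilon\le\eta$.

*Block* $k\ge0$ consists of the records $[kB,(k+1)B)$. Let $\tau_k$ be the first time at which $Y=kB$, and call $[\tau_k,\tau_k+\Delta)$ the block's *window*. The block's *own time* is the time in which the source emits one of its records or is restoring to a position in it. Let $C_k(u)$ be the amount of own time in $[\tau_k,u)$.

We *charge* to the block the first $(m+\varepsilon)B$ units of own time in its window, or all of it if there is less. The shortfall is

$$
e_k=\max\{0,\ (m+\varepsilon)B-C_k(\tau_k+\Delta)\}.
$$

The block is *broken* if $\tau_{k+1}\ge\tau_k+\Delta$. It is *hasty* if it is not broken and $C_k(\tau_{k+1})\le(m-\eta)B$.

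*Step 1: accounting.* The charged times of different blocks are disjoint, and so are the windows of broken blocks. Consider the charged time inside the window of a broken block.

- The block itself contributes at most $(m+1)B$.
- Later blocks and earlier broken blocks contribute nothing.
- Since $\tau_{k+1}-\tau_k\ge B$, at most $J$ earlier blocks contribute. Each of them that is not hasty contributes at most $(\eta+\varepsilon)B\le B/J$.

A hasty block contributes at most $(m+1)B$ to all broken windows together. Apart from the contributions of hasty blocks, each broken window therefore contains at least $(J-m-2)B=2(m+1)B$ uncharged time. It follows that

$$
H+\Delta\ \ge\sum_{k:\ \tau_k\le H}\Bigl[(m+\varepsilon)B-e_k+2(m+1)B\,\mathbf 1_{k\text{ broken}}-(m+1)B\,\mathbf 1_{k\text{ hasty}}\Bigr]. \tag{10}
$$

In the next two steps, probabilities are conditional on $\mathcal F_{\tau_k}$, which determines $C_k$ on the window and hence $e_k$.

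*Step 2: hasty blocks are rare.* Let $u$ be the last time in $[\tau_k,\tau_k+\Delta]$ with $C_k(u)\le(m-\eta)B$. The records of the block with fewer than $m$ copies in $[\tau_k,u)$ have measure at least $\eta B/m$. If the block is hasty, then $\tau_{k+1}\le u$, and by (F) all these records have surviving copies in $[\tau_k,u)$. Lemma 2 gives

$$
\mathbb P[\text{hasty}]\le\exp\bigl(-\Omega(n\lambda^{m-1})\bigr)=o(1/n)=o(\varepsilon).
$$

*Step 3: broken blocks pay for shortfalls.* We claim that

$$
2(m+1)B\,\mathbb P[\text{broken}]\ge e_k. \tag{11}
$$

Assume that $e_k>0$. Let $r$ be the measure of the block's records with fewer than $m$ copies in the window, and put $z=\max\{\varepsilon,r/B\}\le1$. Then $e_k\le\varepsilon B+mr\le(m+1)zB$. Since $1-e^{-z}\ge z/2$, it suffices to show that $\mathbb P[\text{not broken}]\le e^{-z}$.

Suppose first that $r\ge\varepsilon B$. Then $r\ge2R$ for large $n$, and (F) and Lemma 2 give

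$$
\mathbb P[\text{not broken}]\le\exp\left(-\frac{p_\Delta^{\,m-1}r}{4mR}\right)\le e^{-r/B},
$$

because $Bp_\Delta^{m-1}\to\infty$.

Suppose now that $r<\varepsilon B$. Let $h$ be the measure of the block's records with more than $m$ copies in the window. Let $N$ be the number of restores to positions in the block that the source completes in the window. No restore straddles $\tau_k$, since either $\tau_k=0$ or the source has just emitted the records immediately below $kB$. Thus $e_k>0$ implies $m(B-r)+h+RN<(m+\varepsilon)B$, and so

$$
h+RN<(m+1)\varepsilon B .
$$

Put $w=R/(8(m+1)\varepsilon)$, so that $B/w\to\infty$ and $\lambda w\to0$. Cut $\lfloor B/(2w)\rfloor$ disjoint half-open *cells* of length $2w$ from the block.

The completed restores divide the window into *sweeps*. Each sweep emits an interval of records in increasing order, starting at a restored position or at $kB$. Discard the cells that contain a restored position. There are at most $N<B/(8w)$ of them. In any other cell the number of copies is a nonincreasing function of the record. Discard also the cells whose midpoint has more than $m$ copies. The whole first half of such a cell is counted in $h$, so there are at most $h/w=o(B/w)$ of them.

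For large $n$, at least $B/(4w)$ cells remain, and the second half of each is met by at most $m$ sweeps. Divide this second half into consecutive half-open parts $P_1,\dots,P_m$ of length $w/m$. Call the cell a *barrier* if the following holds for every $j$: if there is a $j$th sweep meeting the second half and it emits all of $P_j$, then a deep failure occurs at a stream time at which that sweep is emitting $P_j$.

In a barrier, the $j$th such sweep omits or loses some record $y_j\in P_j$. Before the first such sweep, the frontier is at most the midpoint. By (F) and induction on $j$, it is at most $y_j$ until the next such sweep begins. So the frontier does not pass the cell during the window, and the block is broken.

The sets of times involved are disjoint for different cells and parts, and each has measure $w/m$. Hence the cells are barriers independently, each with probability at least $(1-e^{-\Lambda w/m})^m\ge(\lambda w/(4m))^m$. Consequently

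$$
\mathbb P[\text{not broken}]\le\exp\left(-\frac{B}{4w}\Bigl(\frac{\lambda w}{4m}\Bigr)^m\right)\le\exp\bigl(-\gamma\, n\lambda^m\varepsilon^{1-m}\bigr)=\exp\bigl(-\gamma\kappa^{-m}\varepsilon\bigr),
$$

where $\gamma>0$ depends only on $m,R,\delta$. Choosing $\kappa=\gamma^{1/m}$ proves Eq. (11).

*Step 4: conclusion.* By Steps 2 and 3, each term of Eq. (10) has conditional expectation at least $(m+\varepsilon/2)B$ for large $n$, uniformly over blocks and protocols. The event $\tau_k\le H$ belongs to $\mathcal F_{\tau_k}$, and the number of terms lies between $Y(H)/B$ and $H/B+1$. Taking expectations gives $H+\Delta\ge(m+\varepsilon/2)\,\mathbb E[Y(H)]$. $\blacksquare$

### 5.4 The optimal utilization

**Theorem 5.** *In the model of Section 3, fix $c,R,\delta>0$ and let $n\to\infty$ with $\lambda=\lambda(n)$.*

1. *If $\theta\to\theta_0\in[0,\infty)$, then*
$$U^*\to\max\left\{\frac1{1+\theta_0},\ \frac12\right\}.$$
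2. *If $m\ge2$ is a fixed integer, $n\lambda^{m-1}\to\infty$ and $n\lambda^m\to0$, then $U^*\to1/m$. If moreover $n\lambda^{m-1}/\ln n\to\infty$, then*
$$U^*=\frac1m-\Theta\!\left(\lambda n^{1/m}\right).$$
3. *If $\lambda$ is bounded and $\ln n/\ln(1/p)\to\infty$, in particular if $\lambda$ is fixed, then*
$$U^*\sim\frac{1}{\ln n}\,\ln\frac1{1-e^{-\lambda R}} .$$

*Proof.* For part 1, the upper bound is Proposition 1. Here $\lambda=O(1/n)$, so $U_0(\lambda^{-1/2})\to1$ and Eq. (2) attains $1/(1+\theta_0)$. Also $n\lambda^2\to0$, so two-fold replay attains $1/2$ by Section 4.3.

For part 2, the lower bounds follow from Eq. (6). The limiting upper bound is Proposition 3 with $j=m-1$ and $\Delta=D/2$. The sharper upper bound is Proposition 4.

For part 3, the lower bound is Eq. (7). For the upper bound, fix $0<\varepsilon<1$ and apply Proposition 3 with $\Delta=D/\ln n$ and $j=\lfloor(1-\varepsilon)\rho\rfloor$. We have $\Lambda/\lambda\to1$, and $(\Lambda/\lambda)p\le p_\Delta\le p$ by concavity. Since $\ln(1/p)$ is bounded away from zero, $\ln(1/p_\Delta)\sim\ln(1/p)$. Thus $p_\Delta^j\ge n^{-1+\varepsilon-o(1)}$ and

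$$
U^*\le\frac1{(1-\varepsilon)\rho}+n^{-\varepsilon+o(1)} .
$$

The last term is $o(1/\rho)$ because $\rho=O(\ln n)$. Let $\varepsilon\to0$. $\blacksquare$

## 6 Comparison and Scaling Up

The collapse with depth is illustrated in [1] with $R=30$ s, $c=10$ s, $\delta=5$ s and $\lambda=0.005$ per minute, where the utilization falls to $0.0018$ at $n=15000$. Table 1 evaluates our formulas for these parameters. At that depth, two-fold replay achieves more than $0.4$, and no protocol in our model exceeds $0.5$.

**Table 1.** Utilization computed from the formulas. Eqs. (1) and (2) use their optimal interval of $8.22$ minutes.

| $n$ | $\theta$ | System-wide rollback, Eq. (1) | Without repetition, Eq. (2) | Two-fold replay, Eq. (4) | Upper bound, Proposition 1 |
|---|---|---|---|---|---|
| 1000 | 0.21 | 0.631 | 0.792 | 0.470 ($T=19.5$ min) | 0.828 |
| 8000 | 1.67 | 0.034 | 0.359 | 0.431 ($T=9$ min) | 0.5 |
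| 15000 | 3.12 | 0.0018 | 0.232 | 0.409 ($T=6.5$ min) | 0.5 |

When a system is scaled up, its failure rate grows with its size. If each operator fails at rate $\mu$, then $\lambda=n\mu$, and Eq. (1) tends to zero once $n\gg\mu^{-1/2}$. By Theorem 5, as $\mu\to0$ the optimal utilization instead tends to

$$
\frac1m\qquad\text{whenever}\qquad \mu^{-(m-1)/m}\ll n\ll\mu^{-m/(m+1)},\qquad m=1,2,3,\dots
$$

Full utilization is thus possible up to depth of order $\mu^{-1/2}$, one half up to $\mu^{-2/3}$, and one third up to $\mu^{-3/4}$. On each of these ranges, no adaptive mixture of different numbers of copies improves the limit.

## 7 Conclusion

For a chain of deterministic operators with evenly spread Poisson failures and no intermediate buffers, we showed that the exponential loss of utilization with depth can be avoided by changing only the restore, checkpoint and replay schedule. In the limit of long pipelines, replaying in advance begins to pay exactly when $\lambda D$ exceeds $2$. The optimal utilization then descends through $1/2,1/3,\dots$, and at a fixed failure rate it decays only as $1/\ln n$. The roles of the two costs also change: the optimal interval in [1] involves $c$ but not $R$, whereas the constant in the logarithmic law involves $R$ but not $c$.

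When $n\lambda^m$ tends to a positive constant with $m\ge2$, Section 4.3 and Proposition 3 only place the limiting utilization between $1/(m+1)$ and $1/m$. The exact transition remains open, as do the extension to general acyclic topologies and an evaluation in a deployed system.
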